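# Hardness of the connected subgraph problem without the PCP theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Gomes, van Hoeve, Sabharwal and Suter showed that the cost optimization version of the connected subgraph problem, on general graphs and without terminals, is NP-hard to approximate within a factor of 1.36. Their proof rests on the Dinur–Safra theorem, and through it on the PCP theorem. This article gives a short, self-contained reduction from ordinary 3-colorability, using polynomial interpolation, Chebyshev's inequality and the pigeonhole principle. It yields every constant factor below 2, with costs and utilities in {0,1}. Their other theorem, NP-completeness on planar graphs without terminals, is also proved directly, with costs at most 2 and without quoting the hardness of any planar problem.

*Keywords:* Connected subgraph; Wildlife corridors; Hitting set; Hardness of approximation

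## 1. Introduction and overview

A planner who buys land for a wildlife corridor needs parcels that are connected, affordable and rich in habitat. Conrad et al. [10] model this task as the *connected subgraph problem* and prove two theorems about it. The decision version is NP-complete, even on planar graphs with no prescribed reserves. On general graphs, the least cost of reaching a utility target is NP-hard to approximate within 1.36.

Both proofs are short because they import their difficulty. The approximation theorem, which is much the deeper and is the main subject here, quotes the vertex cover theorem of Dinur and Safra [13]. Since the problem contains Hitting Set, one can instead quote the logarithmic bound for set cover [14]. The lightest route I know is that of Goldreich [17], who derives a factor of 1.99999 for Hitting Set from known results on probabilistically checkable proofs (PCPs). All these routes require the PCP theorem [3,4,12]. Amireddy et al. [2] recently simplified its algebraic proof, but their account takes about fifty pages with appendices and quotes the low-degree test of [3].

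Some gap results avoid the PCP theorem. Bhattiprolu et al. [8] obtain them for the nearest codeword and minimum distance problems. Barto and Kozik [6] obtain one for constraint systems in which each variable receives a list of values. Their gap concerns the longest list, whereas a cost bound needs the total length of the lists.

The contribution of this article is a complete proof of the approximation theorem in two short lemmas. The first builds a weak proof system of the kind known since Babai et al. [5]. The second converts it directly into a hitting set instance. The saving comes from the fact that a hitting set must meet *every* prescribed set. Soundness then becomes a matter of recovering erased symbols, and at no point must a table be shown to be close to a multivariate polynomial. The argument does not prove the PCP theorem, and the hardness factor itself is not new.

The tools are borrowed. The polynomial encoding of coloring follows Ben-Sasson and Sudan [7] and Amireddy et al. [2], and uses Alon's division argument [1]. Interpolation in two random directions comes from Rubinfeld and Sudan [20], and pairwise independent sampling from Chor and Goldreich [9]. Re-encoding a verifier's view is the idea behind proof composition [4]. The constant-degree code used for this is a standard locally decodable code [21], and a related code appears in [2]. Charging for extra labels goes back to Lund and Yannakakis [19]. I have not found their combination into a direct proof in the literature.

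For the planar theorem, Dey et al. [11] give a reduction from Knapsack to stars. It takes a few lines, and I do not claim to shorten it. However, it needs large numbers written in binary, while the planar Steiner tree route of [10] gives strong NP-hardness. The proof below keeps strong NP-hardness and replaces the chain of planar reductions in [15,16] by one construction. The ideas of replacing crossings and of connecting a cover through faces come from those two papers.

Only two hardness results are assumed. It is NP-complete to decide whether a graph has a vertex cover of size at most $k$ [18], and to decide whether a graph is 3-colorable [16].

Section 2 states the problem and the theorems. Section 3 describes the two steps that create the gap, and Section 4 concludes. The proofs are in Appendix A.

## 2. Problem description: connected subgraphs and hitting sets

### 2.1. The connected subgraph problem

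**Definition 1** (*Connected subgraph problem* [10]). An instance consists of a graph $G=(V,E)$, terminals $T\subseteq V$, non-negative integer costs and utilities on the vertices, and integers $C$ and $U$. The question is whether some connected induced subgraph contains $T$, has total cost at most $C$, and has total utility at least $U$.

*Cost optimization* minimizes the cost for a given $U$. *Utility optimization* maximizes the utility for a given $C$. Throughout, $T=\emptyset$.

Both reductions use the following standard construction. Take a set of *items* with costs, and a family of at least two nonempty sets of items, called *demands*. A *hitting set* is a set of items that meets every demand. Form a graph with three kinds of vertices:

1. the items, with their costs and utility 0;
2. the demands, with cost 0 and utility 1, each adjacent to its items;
3. some *hubs*, with cost 0 and utility 0, adjacent only to items.

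Let $U$ be the number of demands. A connected subgraph of utility $U$ contains every demand and a neighbor of each, so its items form a hitting set of the same cost. Conversely, if there is a single hub adjacent to all items, then any hitting set induces a connected subgraph together with the hub and the demands.

### 2.2. Worst-case complexity analysis

**Theorem 1** (*NP-completeness*). *The connected subgraph problem is NP-complete on planar graphs without terminals, even with costs in $\{0,1,2\}$ and utilities in $\{0,1\}$.*

Solving either optimization version answers the decision question, which gives the following.

**Corollary 1** (*NP-hardness of optimization*). *Cost optimization and utility optimization are NP-hard under the same restrictions.*

The approximation bound comes from a gap for hitting sets.

**Lemma 1.** *Fix $0<\varepsilon<1$. From a graph $\widehat G$ one can compute in polynomial time an integer $N$ and a hitting set instance with the following properties. If $\widehat G$ is 3-colorable, some hitting set has size $N$. Otherwise, every hitting set has size greater than $(2-\varepsilon)N$.*

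Give every item cost 1 and use a single hub adjacent to all items. The least cost of reaching utility $U$ then equals the least size of a hitting set. A $(2-\varepsilon)$-approximation algorithm would therefore decide 3-colorability.

**Theorem 2** (*Hardness of approximating the cost*). *On general graphs without terminals, cost optimization is NP-hard to approximate within any constant factor below 2, and in particular within 1.36. This holds even with costs and utilities in $\{0,1\}$.*

## 3. Creating the gap

### 3.1. From colorings to small systems of equations

The first step produces a list of small systems of equations over a finite field $F$. Different systems may share variables. An *equation* has the form $\xi=0$, $\xi=\xi'+\xi''$ or $\xi=\xi'\xi''$, where $\xi$ is a variable and $\xi',\xi''$ are variables or constants.

**Lemma 2.** *Fix $\delta>0$. From an $n$-vertex graph $\widehat G$ one can compute in polynomial time an integer $m$, a field $F$ of order $q\ge1/\delta$ with $q^m$ polynomially bounded in $n$, and systems $S_1,\dots,S_R$ over $F$, each with at most $\binom m{10}$ variables, such that:*

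1. *if $\widehat G$ is 3-colorable, some assignment satisfies all the systems;*
2. *otherwise, no assignment satisfies more than $\delta R$ of them.*

### 3.2. From small systems to hitting sets

The second step stores the variables of each system in the table of a polynomial of degree at most 10. A hitting set must buy at least one label for each cell of each table. Buying a second label in effect erases the cell. The demands forbid any violated equation from being read off the unerased cells. As Appendix A shows, a system can then be evaded only by erasing nearly all of its table, which nearly doubles that table's cost.

**Lemma 3.** *Let $S_1,\dots,S_R$ be systems over a field $F$ of order $q$, each with at most $\binom m{10}$ variables, and put $N=Rq^m$. In time polynomial in $N$ and the size of the systems, one can construct a hitting set instance such that:*

1. *if some assignment satisfies all the systems, some hitting set has size $N$;*
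2. *if no assignment satisfies more than $\delta R$ systems, every hitting set has size at least $(2-\delta-20/q)N$.*

Lemma 1 follows by applying these two lemmas with $\delta=\varepsilon/22$, since then $\delta+20/q\le21\delta<\varepsilon$.

## 4. Conclusion

Both hardness theorems of [10] follow by elementary arguments from classical NP-complete problems. The approximation theorem needs no low-degree testing theorem, expander graphs, parallel repetition or Fourier analysis. Its reduction runs in polynomial time of very high degree, and it does not reach the logarithmic factor available through [14].

## Appendix A. Proof details

**Proof of Theorem 1.** A proposed subgraph can be checked in polynomial time, so the problem is in NP.

For hardness, take a vertex cover instance $(\widehat G,k)$ with at least one edge. Draw it with straight edges in general position. The vertices and crossings cut the edges into *segments*. Put two new vertices on each segment, and increase $k$ by the number of segments. Call the result $(G',k')$.

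This preserves the answer, because replacing an edge $ab$ by a path $aa'b'b$ raises the minimum cover size by exactly one. Indeed, an old cover extends by one of $a',b'$. Conversely, a new cover containing both may trade $a'$ for $a$, and a new cover containing just one of them contains $a$ or $b$.

Each edge of $G'$ is crossed at most once, and each segment contains an uncrossed edge. Make the vertices of $G'$ items of cost 1, and make its uncrossed edges demands. Where edges $a_0a_1$ and $b_0b_1$ cross, add four *corner* items $s_{ij}$ of cost 2 and the five demands

$$\{s_{00},s_{01},s_{10},s_{11}\},\qquad \{a_i,s_{i0},s_{i1}\}\ \ (i=0,1),\qquad \{b_j,s_{0j},s_{1j}\}\ \ (j=0,1).$$

These replace the crossing as shown, with `o` marking a demand.

```
             b0
             |
      s00 -- o -- s10
       |  \     /  |
 a0 -- o     o     o -- a1
       |  /     \  |
      s01 -- o -- s11
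             |
             b1
```

In each face of the original drawing, place a hub adjacent to the vertices of $G'$ and the corners that border that face. The resulting graph is planar. Set $C=k'+2r$, where $r$ is the number of crossings.

Suppose $G'$ has a cover of size at most $k'$. At each crossing it contains $a_{1-i}$ and $b_{1-j}$ for some $i,j$; add $s_{ij}$. This gives a hitting set of cost at most $C$. Now add all demands and hubs. The hubs on the two sides of a segment are joined through a chosen end of its uncrossed edge. Since the dual of a plane graph is connected, all hubs lie in one component. Every chosen item is adjacent to a hub, and every demand to a chosen item. The subgraph is thus connected and has utility $U$.

Conversely, a feasible subgraph gives a hitting set of cost at most $C$, which has a corner at each crossing. If $s_{ij}$ is the only corner there, then $a_{1-i}$ and $b_{1-j}$ are present; delete $s_{ij}$. If there are several corners, replace them by $a_0$ and $b_0$. In either case both crossing edges are covered and the cost falls by at least 2. What remains is a vertex cover of $G'$ of size at most $k'$. □

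**Proof of Lemma 2.** Let $m$ be the least integer with $m^m\ge n$ and $m\ge m_0$, where $m_0$ is a sufficiently large constant depending on $\delta$. Let $q$ be the power of 3 with $m^3\le q<3m^3$, let $F=\mathbb F_q$, and put $d=4m^2$. Either $m=m_0$ or $(m-1)^{m-1}<n$, so $q^m\le m^{4m}$ is polynomially bounded in $n$.

*Construction.* Fix $K\subseteq F$ of size $m$, and identify the vertices of $\widehat G$ with distinct points of $K^m$. By interpolation, let $e(x,y)$ be the polynomial of degree less than $m$ in each of its $2m$ variables that equals 1 on adjacent pairs and 0 elsewhere on $K^m\times K^m$. Put $Z(t)=\prod_{a\in K}(t-a)$. For $z\in F^{2m}$ define

$$\Phi(z;\alpha,\beta,\gamma_1,\dots,\gamma_{2m})=e(z)\bigl((\alpha-\beta)^2-1\bigr)-\sum_{i=1}^{2m}Z(z_i)\gamma_i .$$

Introduce a variable $\chi(x)$ for each $x\in F^m$, and variables $A_1(z),\dots,A_{2m}(z)$ for each $z\in F^{2m}$. For $z=(x,y)$ write

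$$f(z)=\bigl(\chi(x),\chi(y),A_1(z),\dots,A_{2m}(z)\bigr).$$

A *test* is a pair $(z,w)\in F^{2m}\times F^{2m}$. It *passes* if

- $\Phi(z;f(z))=0$, and
- each coordinate of $t\mapsto f(z+tw)$ agrees on $F$ with a polynomial of degree at most $d$.

By Lagrange interpolation, the second condition consists of $O(mq)$ linear relations with $d+2$ terms each. A test can therefore be checked with $O(mqd)=O(m^6)$ additions and multiplications, followed by comparisons with zero. Give the result of each operation a new variable. This expresses the test by equations of the form allowed in Section 3.1.

For each ordered pair $\tau,\tau'\in F^{4m}$, form one system from the equations of the $q$ tests $\tau+s\tau'$, $s\in F$. There are $R=q^{8m}$ systems. Each has $O(m^9)$ variables, which is at most $\binom m{10}$ when $m_0$ is large.

*Part 1.* Take a proper coloring with values in $\mathbb F_3\subseteq F$. Extend it to a polynomial $\chi$ of degree less than $m$ in each variable. Distinct elements of $\mathbb F_3$ differ by $\pm1$, so

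$$Q(x,y)=e(x,y)\bigl((\chi(x)-\chi(y))^2-1\bigr)$$

vanishes on $K^{2m}$. Its total degree is at most $d$. Divide $Q$ successively by $Z(z_1),\dots,Z(z_{2m})$. The remainder has degree less than $m$ in each variable and vanishes on $K^{2m}$, so it is zero. Hence $Q=\sum_iZ(z_i)A_i$ for polynomials $A_i$ of total degree at most $d$. The values of $\chi$ and the $A_i$ pass every test.

*Part 2.* Suppose $\widehat G$ is not 3-colorable. Fix any assignment, and let $\eta$ be the fraction of tests that fail. Choose $B\subseteq F\setminus\{0\}$ of size $3d+1$. Let $\lambda_b$ be the Lagrange coefficients for which

$$p(0)=\sum_{b\in B}\lambda_b\,p(b)\qquad\text{whenever }\deg p\le3d. \tag{1}$$

For $x,v\in F^m$ put $g(x,v)=\sum_{b\in B}\lambda_b\,\chi(x+bv)$. Fix an $\mathbb F_3$-linear map $\pi:F\to\mathbb F_3$ with $\pi(1)=1$. Color each vertex $x$ with a most frequent value of $\pi(g(x,v))$ as $v$ ranges over $F^m$. Some edge $z=(x,y)$ has both ends of the same color.

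Choose $w=(v_1,v_2)$ and $w'$ independently and uniformly from $F^{2m}$. Since $v_1$ and $v_2$ are independent, $\pi(g(x,v_1))$ and $\pi(g(y,v_2))$ both equal that color with probability at least $1/9$. Consequently

$$\Pr\bigl[g(x,v_1)-g(y,v_2)\notin\{1,-1\}\bigr]\ge1/9. \tag{2}$$

Consider the tests $(z+bw',w)$ and $(z+bw,w')$ for $b\in B$, and suppose that all of them pass. By the first family, the vector-valued function

$$p(t)=\sum_{b\in B}\lambda_b\,f(z+bw'+tw)$$

is a polynomial of degree at most $d$. By the second family and (1), every $a\in B$ satisfies

$$p(a)=f(z+aw)\qquad\text{and}\qquad\Phi(z+aw;p(a))=0.$$

The polynomial $\Phi(z+tw;p(t))$ has degree at most $3d$ and has $3d+1$ roots, so it also vanishes at $t=0$. As $e(z)=1$ and all $Z(z_i)=0$, the first two coordinates of $p(0)$ differ by $\pm1$. By (1), $p(0)=\sum_{a\in B}\lambda_af(z+aw)$, so these coordinates are $g(x,v_1)$ and $g(y,v_2)$.

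The event in (2) therefore forces one of these $2|B|$ tests to fail. Each of them is uniformly distributed, because $b\ne0$. It follows that $2|B|\eta\ge1/9$.

Finally, the $q$ tests $\tau+s\tau'$ of a random system are uniform and pairwise independent. The number that fail has mean $q\eta$ and variance at most $q\eta$. A satisfied system has no failing test. By Chebyshev's inequality, the fraction of satisfied systems is at most

$$\frac1{q\eta}\le\frac{18(3d+1)}{q}=O(1/m).$$

For large $m_0$ this is at most $\delta$, and also $q\ge1/\delta$. □

**Proof of Lemma 3.** Within each system $S_i$, give the variables $\xi$ distinct 10-element subsets $J(i,\xi)$ of $\{1,\dots,m\}$. Call the indicator vector of $J(i,\xi)$ in $F^m$ the *position* of $\xi$ in $S_i$.

*Construction.* A *cell* is a pair $(i,y)$ with $1\le i\le R$ and $y\in F^m$, so there are $N$ cells. An item is a cell together with a *label* in $F$.

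A *reading* of a variable $\xi$ is a set of 11 items with cells $(i,y_0),\dots,(i,y_{10})$, where $S_i$ contains $\xi$ and the $y_j$ are distinct points on one line through the position of $\xi$ in $S_i$. Interpolate their labels along the line by a polynomial of degree at most 10. The *value* of the reading is the value of this polynomial at the position.

A *conflict* is a union of readings, one for each variable of some equation, whose values violate that equation. The readings may use cells of different systems. There are two kinds of demands:

- for each cell, the set of its $q$ items;
- for each conflict, the set of all items obtained from an item of the conflict by changing its label.

A conflict consists of at most three readings, and so of at most 33 items. All demands can thus be listed in polynomial time.

*Part 1.* Given an assignment $\sigma$ satisfying all systems, put

$$P_i(Y_1,\dots,Y_m)=\sum_{\xi\text{ in }S_i}\sigma(\xi)\prod_{j\in J(i,\xi)}Y_j .$$

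This polynomial has degree at most 10 and equals $\sigma(\xi)$ at the position of $\xi$. Let $X$ consist of the $N$ items that give each cell $(i,y)$ the label $P_i(y)$. Every reading of $\xi$ inside $X$ has value $\sigma(\xi)$, so $X$ contains no conflict. Each conflict therefore has an item outside $X$, and the item of $X$ in that cell meets the conflict's demand. Hence $X$ is a hitting set.

*Part 2.* Let $X$ be a hitting set. Let $X_1$ consist of the items of $X$ that share their cell with no other item of $X$. Every cell has an item in $X$, so

$$|X|\ge2N-|X_1|. \tag{3}$$

Moreover, $X_1$ contains no conflict, since $X$ would miss the demand of that conflict.

Call $S_i$ *legible* if more than $20q^{m-1}$ of its cells have an item in $X_1$. The lines through any given point cover $F^m$, and there are $(q^m-1)/(q-1)\le2q^{m-1}$ of them. In a legible system, one of these lines must contain at least 11 such cells. Thus every variable of a legible system has a reading inside $X_1$.

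For each variable that has a reading inside $X_1$, choose one and assign its value to the variable. Assign 0 to all other variables. This assignment satisfies every legible system, because the chosen readings for a violated equation would form a conflict inside $X_1$. Hence at most $\delta R$ systems are legible, and

$$|X_1|\le\delta Rq^m+20Rq^{m-1}=(\delta+20/q)N.$$

Together with (3), this proves the lemma. □

## References

[1] N. Alon, Combinatorial Nullstellensatz, Combinatorics, Probability and Computing 8 (1999) 7–29.

[2] P. Amireddy, A.R. Behera, S. Srinivasan, M. Sudan, S.V. Willumsgaard, A simple algebraic proof of the PCP theorem, arXiv:2608.17429, 2026.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[4] S. Arora, S. Safra, Probabilistic checking of proofs: a new characterization of NP, Journal of the ACM 45 (1998) 70–122.

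[5] L. Babai, L. Fortnow, L.A. Levin, M. Szegedy, Checking computations in polylogarithmic time, in: Proceedings of STOC, 1991.

[6] L. Barto, M. Kozik, Combinatorial gap theorem and reductions between promise CSPs, arXiv:2107.09423, 2021.

[7] E. Ben-Sasson, M. Sudan, Short PCPs with polylog query complexity, SIAM Journal on Computing 38 (2008) 551–607.

[8] V. Bhattiprolu, V. Guruswami, X. Ren, PCP-free APX-hardness of nearest codeword and minimum distance, arXiv:2503.11131, 2025.

[9] B. Chor, O. Goldreich, On the power of two-point based sampling, Journal of Complexity 5 (1989) 96–106.

[10] J.M. Conrad, C.P. Gomes, W.-J. van Hoeve, A. Sabharwal, J.F. Suter, Wildlife corridors as a connected subgraph problem, Journal of Environmental Economics and Management 63 (2012) 1–18.

[11] P. Dey, S. Kolay, S. Singh, Knapsack: connectedness, path, and shortest-path, arXiv:2307.12547, 2023.

[12] I. Dinur, The PCP theorem by gap amplification, Journal of the ACM 54 (2007), Article 12.

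[13] I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, Annals of Mathematics 162 (2005) 439–485.

[14] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proceedings of STOC, 2014.

[15] M.R. Garey, D.S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM Journal on Applied Mathematics 32 (1977) 826–834.

[16] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.

[17] O. Goldreich, Using the FGLSS-reduction to prove inapproximability results for minimum vertex cover in hypergraphs, ECCC TR01-102, 2001.

[18] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[19] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, Journal of the ACM 41 (1994) 960–981.

[20] R. Rubinfeld, M. Sudan, Robust characterizations of polynomials with applications to program testing, SIAM Journal on Computing 25 (1996) 252–271.

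[21] S. Yekhanin, Locally decodable codes, Foundations and Trends in Theoretical Computer Science 6 (2012) 139–255.
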